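\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,natbib}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\ZIP}{Z^{\mathrm{IP}}}
\newcommand{\ZON}{Z^{\mathrm{ON}}}
\newcommand{\ZOFF}{Z^{\mathrm{OFF}}}
\newcommand{\ZCF}{Z^{\mathrm{CF}}}
\newcommand{\ZPK}{Z^{\mathrm{PK}}}
\newcommand{\ZST}{Z^{\mathrm{ST}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Dynamic Bipartite Matching on General Networks: Multistage Flow Reformulation, Clairvoyant Lower Bounds, and a Constant-Competitive Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ride-hailing and delivery systems, supply and demand points appear on a network over time, and a dispatcher can shorten matching distances by letting points wait. This paper asks how much the dispatcher loses by not knowing where future points will appear. Each matched pair pays its distance plus the waiting times of its two points, and locations are sampled from known supply and demand distributions.

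We prove that the loss is at most a universal constant factor. On every network, and indeed on every compact metric space, there is an online policy whose expected cost is at most $C$ times that of the best matching in hindsight. The constant $C$ does not depend on the network, the two distributions, or the number of points. The result holds for alternating arrivals and for independent Poisson arrivals. It settles the stochastic case, with known distributions, of minimum-cost bipartite matching with linear delays, for which no constant ratio is possible under adversarial arrivals.

The proof passes through a static convex-flow program with one stage for each time scale. Any solution of this program can be scheduled online and rounded to a matching by means of an electric network. Conversely, any dual solution can be rebuilt into a space-time potential that bounds the clairvoyant cost from below. This also gives an estimate of both optimal costs that is accurate up to universal constants.
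\end{abstract}

\section{Introduction}
A mobility platform pairs drivers with passengers, or couriers with orders, along the edges of a road network. For one batch of $n$ supply and $n$ demand points, the problem reduces to a convex-flow program \citep{treleaven}. \citet{zhai} linearize this program into an electric network and study its behavior for random points. They leave dynamic matching as a direction for future work, and point to the lack of error bounds that account for network topology. In the dynamic problem the dispatcher must also decide \emph{when} to match. A basic question is whether the cost of an optimal matching computed in hindsight can be attained, even approximately, in real time, and how the answer depends on the network.

The standard model of this trade-off is minimum-cost matching with delays \citep{emek}, in which a pair pays its distance plus its waiting times. For adversarial bipartite arrivals on $N$ locations, tree embeddings give a competitive ratio of $O(\log N)$ \citep{azar,ashlagi}, and there is a lower bound of $\Omega(\sqrt{\log N/\log\log N})$ \citep{ashlagi}. \citet{mari} obtain a constant ratio for Poisson arrivals when any two points may be matched, by comparing each point's cost with that of its nearest neighbor. They leave the bipartite case open. There the nearest-neighbor bound is too weak, because local surpluses accumulate and must be carried across the network.

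A second stream of work studies random bipartite arrivals under other timing rules. When all supply is present at the start and each demand must be served at once, constant ratios on general metrics were recently obtained by \citet{fan} and \citet{fak}, improving on \citet{gupta}. When both sides arrive over time and $m$ vehicles are idle, \citet{kanoria21} treats uniform points in a cube and shows that time acts as an extra spatial dimension. On a segment he proves a lower bound of order $(\log m)/m$, while scale-by-scale accounting gives only $(\log m)^2/m$. The gap is closed in \citet{kanoria26}. As in the planar theorem of \citet{akt}, the correct order reflects cancellations among flows of different scales. A policy with a universal guarantee must capture such cancellations on an arbitrary network, where no formula for them is available.

This paper gives such a policy. Let $\ZON$ be its cost, $\ZOFF$ the cost of the best matching in hindsight, and $\ZIP$ the static matching distance of the same $2n$ points. Our main result, Theorem \ref{thm: main}, states that
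\begin{align*}
\Exp[\ZON]\;\asymp\;\Exp[\ZOFF]\;\asymp\;\Exp[\ZIP]+n\,(\bar r+\ZCF),
\end{align*}
with universal constants. Here $\bar r$ is a nearest-neighbor radius and $\ZCF$ is the value of a finite convex program. To our knowledge, the best earlier guarantee that holds on all metrics and for all $n$ is the logarithmic one inherited from the adversarial model.

The proof has three parts. First, we introduce a multistage flow program whose stages are odd functions of their inputs. Oddness allows a flow to be executed and later reversed exactly, and this yields an online schedule that keeps the cancellations among scales. Second, we round the schedule with an electric network whose effective resistances are at most the distances. Third, we show that the oddness restriction costs only a constant factor against a clairvoyant dispatcher. This last part is the main difficulty. It rests on a way of replacing one increment of a Lipschitz-valued martingale without any loss at the other scales.

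Section \ref{sec: flow} develops the flow program and the policy. Section \ref{sec: random} proves the lower bound, the main theorem, and two extensions. Section \ref{sec: conclusion} discusses limitations.

\section{Multistage Convex Flow Formulation}
\label{sec: flow}
This section reduces the problem to finitely many sites, states the flow program, and converts its solution into an online matching. Throughout, $C$ and $c$ denote positive universal constants that may change from line to line. For a real random variable, $\|\cdot\|_{L^q}$ is its $L^q$ norm.

\subsection{Basic setting}
Let $(\mathcal L,d)$ be a compact metric space, such as the set of all points on the edges of a finite connected network with shortest-path distance. Let $\mu$ and $\nu$ be Borel probability measures on $\mathcal L$. For $i=1,\dots,n$, a supply point $U_i\sim\mu$ arrives at time $i-\frac12$ and a demand point $V_i\sim\nu$ arrives at time $i$. All locations are independent.

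An online policy knows $(\mathcal L,d)$, $\mu$, $\nu$ and $n$, and may randomize. At any time it may irrevocably match a waiting supply point with a waiting demand point, paying their distance plus their two waiting times. Every point must eventually be matched. Any other relative price of time and distance is covered by rescaling $d$. A clairvoyant dispatcher pays
\begin{align}
\label{eq: OFF}
\ZOFF=\min_{\pi}\sum_{i=1}^n\Big[d(U_i,V_{\pi(i)})+\big|\pi(i)-i+\tfrac12\big|\Big],
\end{align}
where $\pi$ ranges over permutations. Omitting the waiting term gives the static cost $\ZIP\le\ZOFF$.

Write $\Ball(x,r)$ for a closed ball. We use the radius of \citet{mari}:
\begin{align*}
r(x):=\min\{r>0:\ r\,\mu(\Ball(x,r))\ge1\},\qquad \bar r:=\int r\,\mathrm d\mu .
\end{align*}
The function $r$ is at least $1$, and it is $1$-Lipschitz by inclusion of balls.

\begin{lemma}
\label{lem: sites}
There are a set $\Ss\subset\mathcal L$ of $N\le\frac43\bar r$ sites, a positive probability vector $m=(m_z)_{z\in\Ss}$, and a rule that assigns each point to a site on arrival, such that the $2n$ assigned sites are independent with law $m$. The expected total displacement is at most $\Exp[\ZIP]+8n\bar r$. Moreover, $n\bar r\le32\,\Exp[\ZOFF]$.
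\end{lemma}
\begin{proof}
A uniformly chosen pair of the optimal static matching is a coupling of $\mu$ and $\nu$ with mean distance $\Exp[\ZIP]/n$. Move each demand point independently according to the conditional law of this coupling. All points then have law $\mu$, and the expected clairvoyant cost is at most $2\Exp[\ZOFF]$.

Given $U_i=x$, we have $\mu(\Ball(x,r(x)/8))\le1/r(x)$, and at most $r(x)/2$ integers lie within $r(x)/8$ of $i-\frac12$. With probability at least $\frac12$, every possible match for $U_i$ therefore costs at least $r(x)/8$. Hence $n\bar r/16\le2\Exp[\ZOFF]$.

To choose the sites, repeatedly take a minimizer $z$ of $r$ among the remaining points, and delete every $x$ with $d(x,z)<4r(x)$. The remaining set stays compact. Distinct sites satisfy $d(z,z')\ge4\max\{r(z),r(z')\}\ge 4$, so the process stops. Assign each point $x$ to a nearest site, which is within $4r(x)$. The balls $\Ball(z,r(z))$ are disjoint, and each is assigned to its center, so $m_z>0$.

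Let $x\in\Ball(z,r(z))$. If $x$ was deleted by $z$, then $r(x)\ge r(z)$. If it was deleted by another site $z'$, then $4r(x)>d(x,z')\ge3r(z)$. Thus $N\le\sum_z r(z)\mu(\Ball(z,r(z)))\le\frac43\bar r$.
\end{proof}

\subsection{Flow-based formulation}
Let $\Hs$ be the space of vectors in $\R^{\Ss}$ with zero sum, and let $\Lip$ be the set of $1$-Lipschitz functions on $(\Ss,d)$. The least cost of a flow with net outflows $v\in\Hs$ is $\|v\|_W=\max_{f\in\Lip}\langle f,v\rangle$. For $f\in\R^\Ss$, $v\in\Hs$ and $A\subset\Ss$, we write
\begin{align*}
m(f)=\sum_z m_zf(z),\qquad \|f\|_m=m(f^2)^{1/2},\qquad \nabla_{yz}f=f(y)-f(z),\qquad v(A)=\sum_{z\in A}v(z).
\end{align*}
Also, $m(A)$ is the mass of $A$, and $e_z=\delta_z-m\in\Hs$.

If the points of period $t$ are assigned to sites $y$ and $z$, set $\xi_t=\delta_y-\delta_z$. The cumulative imbalance is $X_t=\xi_1+\dots+\xi_t$. Fix $J\ge1$ with $2^J\ge n$, and let $t_k=2^k$. A \emph{block} of level $k$ is an interval $I=(at_k,(a+1)t_k]$ with $a\ge0$ an integer. Its imbalance is $\xi_I=\sum_{t\in I}\xi_t=\sum_z\xi_I(z)e_z$, where the sequence $(\xi_t)$ is extended independently beyond $n$. We keep only the sites that are visited often enough:
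\begin{align*}
\zeta_I:=\sum_{z\in\Ss_k}\xi_I(z)\,e_z,\qquad \Ss_k:=\{z:\ t_km_z\ge1\}.
\end{align*}
The law of $\zeta_I$ is symmetric and has finite support.

The inequality of \citet{rosenthal} states that $\|\sum\eta_i\|_{L^8}\le C(\sum\Exp\eta_i^2)^{1/2}+C(\sum\Exp\eta_i^8)^{1/8}$ for independent centered variables. Since $\zeta_I(A)=\xi_I(A\cap\Ss_k)-m(A)\xi_I(\Ss_k)$, and every nonempty subset of $\Ss_k$ has mass at least $1/t_k$, it gives
\begin{align}
\label{eq: moment}
\|\zeta_I(A)\|_{L^8}\le C\sqrt{t_k\,m(A)},\qquad\forall A\subset\Ss .
\end{align}

Let $\zeta_1,\dots,\zeta_J$ be independent, with $\zeta_k$ distributed as $\zeta_I$ for a block of level $k$. Stage $k$ chooses a flow rate $v_k$ and leaves the residual $\zeta_k-t_kv_k$ waiting:
\begin{equation}
\label{eq: CF}
\begin{aligned}
\ZCF:=\min\quad&\Exp\Big\|\sum_{k=1}^Jv_k\Big\|_W+\sum_{z\in\Ss}\Big(\sum_{k=1}^J\Exp\big[(\zeta_k(z)-t_kv_k(z))^2\big]\Big)^{1/2},\\
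\text{s.t.}\quad&v_k=v_k(\zeta_k,\dots,\zeta_J)\in\Hs\ \text{ is odd in }\zeta_k,\qquad k=1,\dots,J .
\end{aligned}
\end{equation}
The stages are added inside the transport norm, so their flows can cancel. The dual of this program has the following form.

\begin{lemma}
\label{lem: dual}
Let $\F_k=\sigma(\zeta_{k+1},\dots,\zeta_J)$. There are an $\F_0$-measurable $p\in\Lip$ and $\F_{k-1}$-measurable vectors $f_k\in\R^\Ss$ such that, with $p_k=\Exp[p\mid\F_k]$, for all $y,z\in\Ss$,
\begin{gather*}
\ZCF=\sum_kt_k^{-1}\Exp\langle f_k,\zeta_k\rangle,\qquad \sum_kt_k^{-2}\,\Exp[f_k(z)^2]\le1,\\
\Exp\big[|\nabla_{yz}f_k|\mid\F_k\big]\le\Exp\big[|\nabla_{yz}(p_{k-1}-p_k)|\mid\F_k\big].
\end{gather*}
\end{lemma}
\begin{proof}
The objective of \eqref{eq: CF} is the maximum of
\begin{align*}
\sum_k\Exp\langle p-f_k,v_k\rangle+\sum_kt_k^{-1}\Exp\langle f_k,\zeta_k\rangle
\end{align*}
over random $p\in\Lip$, and over $\F_{k-1}$-measurable $f_k$ that are odd in $\zeta_k$ and satisfy the stated quadratic constraints. After $p$ is normalized at one site, this is a compact convex set of finite dimension, so the minimum and maximum can be exchanged. The minimum over $v$ is finite only if each $f_k$ differs by a constant vector from the odd part of $p_{k-1}$ in $\zeta_k$, and the first sum then vanishes. This odd part is also the odd part of $p_{k-1}-p_k$. The last claim follows from the symmetry of $\zeta_k$.
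\end{proof}

\subsection{Online scheduling of the flows}
We next construct fractional shipments that use only past arrivals. The imbalance of each block is shipped soon after the block ends. The shipment is reversed when the parent block takes over. This telescoping resembles the passage from the $K$-method to the $J$-method in interpolation theory \citep{bergh}. The new point is that the shipments running at any one time can be arranged into boundedly many copies of $\sum_kv_k$.

\begin{lemma}
\label{lem: schedule}
There are vectors $Y_t\in\Hs$, with $Y_0=0$ and $Y_t$ determined by $\xi_1,\dots,\xi_t$, such that
\begin{align*}
\Exp\|Y_t-Y_{t-1}\|_W+\Exp\|X_t-Y_t\|_1\le C(\ZCF+N),\qquad t=1,\dots,n .
\end{align*}
\end{lemma}
\begin{proof}
\emph{Step 1: weights.} For a block $I$ of level $k$ with right end $T_I$, let the ramp $R_I(t)$ equal $0$ up to $T_I+t_k/2$, equal $1$ from $T_I+3t_k/2$ on, and be linear in between. Let $I^+$ be the block of level $k+1$ containing $I$. For blocks $I\subset(0,2^J]$ of levels $1,\dots,J$, put $\beta_I=R_I-R_{I^+}$. Then $|\beta_I|\le1$ and $|t_k\beta_I'|\le1$.

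Call the ends of these two ramps the \emph{knots} of $I$. They are integers. The closed interval from the first knot to the last is the \emph{lifetime} of $I$, and $\beta_I$ vanishes outside it. The lifetime lies in $(T_I,T_I+4t_k]$. The window $\Omega_I=[T_I-t_k,T_I+4t_k]$ contains both $I$ and its lifetime.

\emph{Step 2: colors.} The ends of a ramp of level $k'$ are odd multiples of $2^{k'-1}$. Hence each time is an end of at most two ramps, and each ramp appears in at most three weights. The window $\Omega_I$ contains $11$ multiples of $2^{k-1}$, so at most $66$ blocks of level at least $k$ have a knot in $\Omega_I$. Color the blocks in order of decreasing level with $67$ colors, giving $I$ a color not used by any previously colored block with a knot in $\Omega_I$.

Suppose that $I'$ was colored before $I$, with the same color, and that their lifetimes meet. Then $\Omega_I$ lies between two consecutive knots of $I'$. Comparing lengths shows that $I'$ has a strictly higher level. Also, $I'$ ends before $I$ begins, and $\beta_{I'}$ is linear on $\Omega_I$. We call $I'$ an \emph{ancestor} of $I$. At any time, the living blocks of one color are thus disjoint and have distinct levels, and the ancestors of each are exactly those of higher level.

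\emph{Step 3: shipments.} Let $(v_k)$ solve \eqref{eq: CF}. Given $I$ of level $k$, define $\tilde\zeta_j$ for $j>k$ as follows. If $I$ has an ancestor $I'$ of level $j$, let $\tilde\zeta_j=\varepsilon_j\zeta_{I'}$, where $\varepsilon_j$ is an auxiliary random sign whose mean is the value of $t_j\beta'_{I'}$ on $\Omega_I$. Otherwise let $\tilde\zeta_j$ be an auxiliary copy of $\zeta_j$. The auxiliary variables are independent of each other and of the arrivals, and $\tilde\Exp$ averages over them. Set
\begin{align*}
\bar v_I=\tilde\Exp\,v_k(\zeta_I,\tilde\zeta_{k+1},\dots,\tilde\zeta_J),\qquad Y_t=\sum_I\beta_I(t)\,|I|\,\bar v_I .
\end{align*}
Only blocks that have already ended affect $Y_t$.

\emph{Step 4: transport cost.} Fix a color and a period $(t-1,t)$. Define $\tilde\zeta_1,\dots,\tilde\zeta_J$ as above from the blocks of that color that are alive in the period. Because $v_k$ is odd in its first argument, $\tilde\Exp\,v_k(\tilde\zeta_k,\dots,\tilde\zeta_J)$ equals $t_k\beta_I'\bar v_I$ if a block $I$ of level $k$ is alive, and equals $0$ otherwise. The color therefore contributes $\tilde\Exp\sum_kv_k(\tilde\zeta_k,\dots,\tilde\zeta_J)$ to $Y_t-Y_{t-1}$. The living blocks are disjoint and their imbalances are symmetric, so $(\tilde\zeta_k)_k$ has the law of $(\zeta_k)_k$. By Jensen's inequality, $\Exp\|Y_t-Y_{t-1}\|_W\le67\ZCF$.

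\emph{Step 5: waiting cost.} Write
\begin{align*}
X_t-Y_t=\Big[X_t-\sum_I\beta_I(t)\xi_I\Big]+\sum_I\beta_I(t)(\xi_I-\zeta_I)+\sum_I\beta_I(t)(\zeta_I-|I|\bar v_I).
\end{align*}
For $t\le 2^J$, the weights of the blocks containing a given period telescope to the ramp of its level-$1$ block. The first term thus involves only the last four periods, and its $\ell_1$ norm is at most $8$.

At most four blocks of each level are alive, and $\Exp|\xi_I(z)|\le2t_km_z$. The expected norm of the second term is therefore at most $16\sum_z\sum_{k:\,t_km_z<1}t_km_z\le32N$.

In the third term, each summand is odd in $\zeta_I$ and otherwise depends only on the ancestors of $I$. For each site $z$, the summands of one color are therefore orthogonal in $L^2$. By Jensen's inequality, the summand of level $k$ has second moment at most $\Exp[(\zeta_k(z)-t_kv_k(z))^2]$. The expected norm of the third term is thus at most $67\ZCF$.
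\end{proof}

\subsection{Rounding by an electric network}
The shipments $Y_t$ are fractional. We round them by viewing the rounding error as a current injection, and making a unit transfer whenever a voltage drop exceeds the corresponding distance. The conductances come from the determinant criterion of \citet{kiefer}. We may assume $N\ge2$.

\begin{lemma}
\label{lem: conductance}
There are conductances $w_{yz}\ge0$ on the pairs of sites such that $\sum w_{yz}d(y,z)=N-1$ and all effective resistances satisfy $R_{\mathrm{eff}}(y,z)\le d(y,z)$.
\end{lemma}
\begin{proof}
Let $\mathbf L$ be the weighted Laplacian. Maximize $\log\det(\mathbf L|_{\Hs})-\sum w_{yz}d(y,z)$ over $w\ge0$. The maximum is attained at a connected network. The partial derivative in $w_{yz}$ is $R_{\mathrm{eff}}(y,z)-d(y,z)$, which must be nonpositive. Stationarity under scaling of $w$ gives the sum.
\end{proof}

\begin{theorem}
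\label{thm: upper}
There is an online policy with $\Exp[\ZON]\le C\big(\Exp[\ZIP]+n(\bar r+\ZCF)\big)$.
\end{theorem}
\begin{proof}
A unit transfer from $y$ to $z$ costs $d(y,z)$ and adds $\delta_y-\delta_z$ to an integer vector $\hat Y$, initially zero. For the error $\Delta=Y-\hat Y$, define
\begin{align*}
\Psi(\Delta)=\max_{f\in2\Lip}\Big\{\langle f,\Delta\rangle-\tfrac12\langle f,\mathbf Lf\rangle\Big\}\ge0 .
\end{align*}
This function vanishes at $0$ and is $2$-Lipschitz for $\|\cdot\|_W$. If $f$ is a maximizer, the objective at any $f'\in2\Lip$ is at most $\Psi(\Delta)-\frac12\langle f'-f,\mathbf L(f'-f)\rangle$. Hence
\begin{align*}
\Psi(\Delta-\delta_y+\delta_z)\le\Psi(\Delta)-\nabla_{yz}f+\tfrac12R_{\mathrm{eff}}(y,z).
\end{align*}
After each update of $Y$, make a transfer from $y$ to $z$ as long as some pair has $\nabla_{yz}f>d(y,z)$. Each transfer lowers $\Psi$ by at least half its cost. The process therefore stops, and all transfers together cost at most $4\sum_t\|Y_t-Y_{t-1}\|_W$. When it stops, $f\in\Lip$ is an interior maximizer. So $\Delta=\mathbf Lf$ and $\|\Delta\|_1\le2\sum w_{yz}d(y,z)\le2N$.

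At time $n$, add transfers that make $\hat Y_n=X_n$. By integrality of the transportation problem, they cost at most $\|X_n\|_W$ plus the cost of the earlier transfers.

To obtain a matching, maintain a collection of directed paths. An arriving supply point is a path of length zero with an open head at its site. An arriving demand point is one with an open tail. A transfer from $y$ to $z$ is a path with an open tail at $y$ and an open head at $z$. Whenever a site has both an open head and an open tail, join them. Discard cycles, and match the two points on any path that has no open end.

The total site distance of the matches is at most the cost of the transfers. After period $t$ there are exactly $\|X_t-\hat Y_t\|_1$ open ends, and each unmatched point accounts for a different one. The total waiting time is thus at most $n/2+\sum_t(\|X_t-Y_t\|_1+2N)$. Finally, $\|X_n\|_W$ is at most $\ZIP$ plus the total displacement. Lemmas \ref{lem: sites} and \ref{lem: schedule} now give the bound.
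\end{proof}

\section{Random Matching with Foresight}
\label{sec: random}
It remains to show that a clairvoyant dispatcher also pays at least $c\ZCF$ per period. A lower bound on \eqref{eq: OFF} comes from a potential that is Lipschitz in both space and time. A natural candidate is the dual variable $p$ of Lemma \ref{lem: dual}, with $\zeta_k$ varying on the time scale $t_k$. However, the dual constraints bound only the odd parts of the increments $p_{k-1}-p_k$. The even parts may be much larger, and then this potential moves too fast. We will therefore rebuild $p$, in the steps
\begin{align*}
\ZCF\le C\ZPK,\qquad \ZPK\le C\ZST,\qquad \ZST\le C\Lambda(B),\qquad \Lambda(B)\le C\,\Exp[\ZOFF]/n .
\end{align*}
The three intermediate quantities are defined below. We begin with the last two steps.

\subsection{Brownian comparison}
For a process $(X_t)_{t\ge0}$ in $\Hs$, define the clairvoyant tracking rate
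\begin{align*}
\Lambda(X)=\limsup_{T\to\infty}\frac1T\inf_Y\Exp\Big[\int_0^T\|\mathrm dY_t\|_W+\int_0^T\|X_t-Y_t\|_1\,\mathrm dt\Big].
\end{align*}
Here $Y$ ranges over all $\Hs$-valued processes of bounded variation with $Y_0=0$, adapted or not. The functional $\Lambda$ is subadditive and absolutely homogeneous. By Jensen's inequality, it does not increase when $X$ is replaced by its conditional expectation given a fixed $\sigma$-field.

Let $B$ be the Brownian motion in $\Hs$ with $\mathrm{Var}\langle f,B_1\rangle=\|f-m(f)\|_m^2$.

\begin{lemma}
\label{lem: brownian}
$\Lambda(B)\le C\,\Exp[\ZOFF]/n$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem: sites}, the instance moved to the sites has expected clairvoyant cost at most $C\Exp[\ZOFF]$. Let $Y_t$ be the sum of $\delta_y-\delta_z$ over the pairs $(y,z)$ of its optimal matching whose points have both arrived by time $t$. Then $Y_n=X_n$, and
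\begin{align*}
\Exp\sum_{t\le n}\big(\|Y_t-Y_{t-1}\|_W+\|X_t-Y_t\|_1\big)\le C\Exp[\ZOFF].
\end{align*}
Take conditional expectations given the supply sites. This replaces an increment $\delta_y-\delta_z$ of $X$ by $e_y$. Concatenate independent copies, and let each period last an independent exponential time of mean $1$. The renewal-reward theorem gives $\Lambda(\sum_zN_ze_z)\le C\Exp[\ZOFF]/n$, where the $N_z$ are independent Poisson processes with rates $m_z$. Subtracting an independent copy gives the same bound for $\sum_z(N_z-N_z')e_z$.

The increments of $N_z-N_z'$ over consecutive intervals of length $1/m_z$ are independent copies of $K$, the difference of two independent Poisson variables of mean $1$. Let $G$ be standard normal. For a small universal $c$ and all $a\ge0$,
\begin{align*}
\Exp(cG-a)_+\le c\,e^{-a^2/(2c^2)}\le\frac{e^{-2}}{(\lceil a\rceil+1)!}\le\Exp(K-a)_+ .
\end{align*}
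Both laws are symmetric, so $cG$ is below $K$ in convex order. By the theorem of \citet{strassen}, this is equivalent to the existence of a coupling with $\Exp[K\mid G]=cG$.

Attach such a normal variable to each increment, independently. Given the counts, the jump times in each interval are uniform. So the conditional expectation of $N_z(t)-N'_z(t)$ given all the normal variables is $c\,\bar B^z(m_zt)$, where $\bar B^z$ is the linear interpolation of a standard Gaussian random walk. Complete these walks to independent Brownian motions $B^z$ by adding independent bridges. Then $\sum_zB^z(m_zt)e_z$ has the law of $B$, and its expected $\ell_1$ distance from $\sum_z\bar B^z(m_zt)e_z$ is at most $N$ at all times. Hence $\Lambda(B)\le C\Exp[\ZOFF]/n+N$, and Lemma \ref{lem: sites} bounds $N$.
\end{proof}

\subsection{Stationary potentials}
Extend $B$ to negative times. A \emph{stationary potential} is a bounded process $P_t\in\Lip$ with absolutely continuous paths, obtained by applying a fixed measurable map to $(B_{t+s}-B_t)_{s\in\R}$. Its \emph{speed} is $\max_z\|\dot P_0(z)\|_{L^2}$. Its \emph{gain} is
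\begin{align*}
\gamma(P)=\Exp\int_0^1\langle P_t,\mathrm dB_t\rangle:=\Exp\Big[\langle P_1,B_1\rangle-\int_0^1\langle\dot P_t,B_t\rangle\,\mathrm dt\Big].
\end{align*}
Let $\ZST$ be the supremum of the gain over potentials of speed at most $1$. It is finite. By Brownian scaling, the supremum at speed $a$ is $\sqrt a\,\ZST$.

The next lemma passes from a mean-square bound on the speed to a uniform one. Lipschitz truncation plays a similar role in the matching lower bound of \citet{ast}. Here it is applied in the time variable only.

\begin{lemma}
\label{lem: truncation}
$\ZST\le C\Lambda(B)$.
\end{lemma}
\begin{proof}
First suppose that $|\dot P_t(z)|\le M$ always, where $M\ge2$. For any $Y$, integration by parts gives
\begin{align*}
\int_0^T\langle P_t,\mathrm dB_t\rangle\le\|B_T\|_W+2\int_0^T\|\mathrm dY_t\|_W+M\int_0^T\|B_t-Y_t\|_1\,\mathrm dt .
\end{align*}
The left side has mean $T\gamma(P)$, and $\Exp\|B_T\|_W=O(\sqrt T)$. So $\gamma(P)\le M\Lambda(B)$.

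Now let $P$ have speed at most $1$. Evaluate it on $\frac12B+\frac{\sqrt3}2B'$, where $B'$ is an independent copy, and average over $B'$. The result $P'$ is a stationary potential with $\gamma(P')=\gamma(P)/2$. This averaging is a contraction from $L^2$ to $L^4$ \citep{nelson}, so $\|\dot P'_0(z)\|_{L^4}\le1$. The dominated ergodic theorem \citep{wiener} bounds the $L^4$ norm of the maximal one-sided time average of a stationary process by $4/3$ times the $L^4$ norm of the process. Thus
\begin{align*}
M_z:=\sup_{s\ne0}\frac{|P'_s(z)-P'_0(z)|}{|s|}\qquad\text{satisfies}\qquad\|M_z\|_{L^4}\le3 .
\end{align*}

Put $P''_t(z)=\inf_s\{P'_s(z)+M|t-s|\}$. This is a stationary potential with $|\dot P''|\le M$. So is $P^*=(P'-P'')/2\geq0$, apart from the bound on its derivative. On the event $\{M_z\le M\}$ we have $P^*_0(z)=0$, and hence $\dot P_0^*(z)=0$ almost surely. Off this event, $|\dot P^*_0(z)|\le M_z$. The speed of $P^*$ is therefore at most $\max_z\|M_z\|_{L^4}^2/M\le9/M$. It follows that
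\begin{align*}
\tfrac12\gamma(P)=\gamma(P'')+2\gamma(P^*)\le M\Lambda(B)+6M^{-1/2}\ZST .
\end{align*}
Take $M=576$ and the supremum over $P$.
\end{proof}

Stationary potentials can be produced from static ones. In the next lemma, and in the definition of a system below, $t_1,\dots,t_J$ may be any finite sequence of positive times with $t_{k+1}\ge2t_k$. Let $g_1,\dots,g_J$ be independent copies of $B_1$.

\begin{lemma}
\label{lem: static}
For $0\le k\le J$, let $Q_k\in\R^\Ss$ be a bounded function of $g_{k+1},\dots,g_J$. Suppose that $Q_0\in\Lip$ and that $\sum_kt_k^{-2}\Exp[(Q_{k-1}(z)-Q_k(z))^2]\le1$ for all $z$. Then
\begin{align*}
\sum_kt_k^{-1/2}\,\Exp\langle Q_0,g_k\rangle\le C\ZST .
\end{align*}
\end{lemma}
\begin{proof}
Let $h_k$ be the function whose Fourier transform equals $\sqrt{\pi t_k}$ on $\{1\le t_k|\omega|\le2\}$ and $0$ elsewhere. Then $\int h_k^2=1$ and $h_k(0)=(\pi t_k)^{-1/2}$. The processes $g_k(t)=\int h_k(t-s)\,\mathrm dB_s$ are smooth, stationary and independent, and $g_k(t)$ has the law of $B_1$. The derivative $\dot g_k(t)$ is independent of $g_k(t)$ and has the law of $aB_1$ for some $a\le2/t_k$.

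Let $\hat Q(g)$ be the average of $Q_0(\frac12g+\frac{\sqrt3}2g')$ over an independent copy $g'$, and put $P_t=\hat Q(g(t))$. Gaussian regression of $B_t$ on $g(s)$ gives
\begin{align*}
\Exp\langle P_s,B_t\rangle=\tfrac12\sum_k\Exp\langle Q_0,g_k\rangle\int_0^th_k(s-u)\,\mathrm du .
\end{align*}
Hence $\gamma(P)=\frac12\sum_kh_k(0)\Exp\langle Q_0,g_k\rangle$.

Expand $Q_0(z)$ in orthonormal Hermite polynomials, with coefficients $q_\alpha$. Let $|\alpha_k|$ be the degree in $g_k$ and $|\alpha|$ the total degree. Since $Q_k$ does not depend on $g_k$,
\begin{align*}
\Exp[\dot P_0(z)^2]\le\sum_k\frac4{t_k^2}\sum_\alpha|\alpha_k|4^{-|\alpha|}q_\alpha^2\le\sum_k\frac1{t_k^2}\sum_{\alpha:\,|\alpha_k|>0}q_\alpha^2\le\sum_k\frac{\|Q_0(z)-Q_k(z)\|_{L^2}^2}{t_k^2}\le4 .
\end{align*}
The last step uses the triangle inequality, $t_j/t_k\le2^{j-k}$ for $j\le k$, and Young's convolution inequality. So $\gamma(P)\le\sqrt2\,\ZST$.
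\end{proof}

\subsection{From dual solutions to packings}
Let $\rho$ be a pseudometric on $\Ss$. A \emph{packing} for $\rho$ is a family $(\phi_i)$ of nonnegative functions that are $1$-Lipschitz for $\rho$ and have disjoint supports, each of mass at most $\frac12$. For $s\in\R_+^\Ss$, let $\pk(\rho,s)$ be the largest value of $\sum_i\|\phi_i\|_m$ over packings with $\sum_i\phi_i\le s$.

The next lemma bounds one stage of the dual solution by packings. It combines chaining over nested partitions \citep{dudley} with bump functions of the kind used by \citet{akt}.

\begin{lemma}
\label{lem: chaining}
Let $f\in\R^\Ss$ and $\zeta\in\Hs$ be bounded random vectors, with $\|\zeta(A)\|_{L^8}\le\kappa\sqrt{m(A)}$ for all $A$. Put $\rho(y,z)=\Exp|\nabla_{yz}f|$, $s(z)=\|f(z)\|_{L^2}$ and $\bar s=s+2m(s)$. Then, with $\theta=2^{-20}$,
\begin{align*}
\Exp\langle f,\zeta\rangle\le C\kappa\sum_{j\ge0}2^{9j}\,\pk(\rho,\theta^j\bar s).
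\end{align*}
\end{lemma}
\begin{proof}
All balls in this proof are taken for $\rho$.

\emph{Step 1: a base point.} Take a ball of least radius among those of mass greater than $\frac12$, and let $o$ minimize $s$ on it. Then $s(o)\le2m(s)$. Any ball $\Ball(x,b)$ of mass greater than $\frac12$ meets this ball and has at least its radius. Therefore
\begin{align}
\label{eq: half}
m(\Ball(x,b))\le\tfrac12\qquad\text{whenever }b<\rho(x,o)/3 .
\end{align}
Let $s'(y)=\|f(y)-f(o)\|_{L^2}$, so that $\rho(y,o)\le s'(y)\le\bar s(y)$. Since $\zeta\in\Hs$, almost surely $\langle f,\zeta\rangle=\sum_{x\in\Ss'}\zeta(x)(f(x)-f(o))$, where $\Ss'=\{x:\rho(x,o)>0\}$.

\emph{Step 2: partitions.} Define
\begin{align*}
a_j(x)=\min_y\{\theta^js'(y)+\rho(x,y)\},\qquad b_j(x)=16^{-j-1}a_j(x).
\end{align*}
The function $a_j$ is $1$-Lipschitz, and $\theta a_j\le a_{j+1}\le a_j$. For $j=0$ the point $y=o$ is a minimizer. For all large $j$ the point $y=x$ is a minimizer, for every $x$. Fix such a large $j^*$, and let $\mathcal P_{j^*}$ be the partition of $\Ss'$ into singletons, each its own center.

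Obtain $\mathcal P_j$ from $\mathcal P_{j+1}$ greedily. Take the heaviest unassigned cell $A^\circ$, with center $z$. Merge all unassigned cells whose centers are within $b_j(z)$ of $z$ into a cell $A$ with center $z_A=z$. Call the merged cells the children of $A$, and repeat. By downward induction, $A\subset\Ball(z_A,2b_j(z_A))$. Consequently $A^\circ\subset\Ball(z_A,b_j(z_A)/8)$.

\emph{Step 3: packings.} For $A\in\mathcal P_j$ with $j<j^*$, put $\phi_A=(b_j(z_A)/4-\rho(z_A,\cdot))_+$. If center $z$ was chosen before center $z'$, then $b_j(z)<\rho(z,z')$ and $b_j(z')<2\rho(z,z')$. So these functions have disjoint supports. The supports have mass at most $\frac12$ by \eqref{eq: half}. Also, $\phi_A(y)\le(a_j(z_A)-\rho(z_A,y))_+\le\theta^j\bar s(y)$. Since $\phi_A\ge b_j(z_A)/8$ on $A^\circ$,
\begin{align*}
\sum_{A\in\mathcal P_j}b_j(z_A)\sqrt{m(A^\circ)}\le8\,\pk(\rho,\theta^j\bar s).
\end{align*}

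Let $\Sigma_j=\sum_{A\in\mathcal P_j}b_j(z_A)\sqrt{m(A)}$. Each child $A'$ of $A$ has $b_j(z_A)\le2^{25}b_{j+1}(z_{A'})$. Because $A^\circ$ is the heaviest child,
\begin{align*}
\sqrt{m(A)}\le\Big(\sqrt{m(A^\circ)}\sum_{A'}\sqrt{m(A')}\Big)^{1/2}\le2^{-25}\sum_{A'}\sqrt{m(A')}+2^{25}\sqrt{m(A^\circ)} .
\end{align*}
Thus $\Sigma_j\le\Sigma_{j+1}+C\,\pk(\rho,\theta^j\bar s)$. Multiplying by $2^{9j}$ and summing gives
\begin{align}
\label{eq: sigma}
\sum_{j\le j^*}2^{9j}\Sigma_j\le C\sum_{j\ge0}2^{9j}\pk(\rho,\theta^j\bar s)+C2^{9j^*}\Sigma_{j^*}.
\end{align}
The last term tends to $0$ as $j^*\to\infty$, because $b_{j^*}\le2^{-24j^*}s'$.

\emph{Step 4: chaining.} For $A\in\mathcal P_j$, let $y_A$ be a minimizer in the definition of $a_j(z_A)$, taking $y_A=o$ when $j=0$ and $y_A=z_A$ when $j=j^*$. Then $\langle f,\zeta\rangle$ is the sum of $\zeta(A')(f(y_{A'})-f(y_A))$ over all cells $A$ and their children $A'$. For $A'\in\mathcal P_j$, the difference $f(y_{A'})-f(y_A)$ has $L^1$ norm at most $Ca_j(z_{A'})$ and $L^2$ norm at most $C\theta^{-j}a_j(z_{A'})$. Its $L^{8/7}$ norm is therefore at most $C\theta^{-j/4}a_j(z_{A'})\le C2^{9j}b_j(z_{A'})$. H\"older's inequality gives $\Exp\langle f,\zeta\rangle\le C\kappa\sum_{j\le j^*}2^{9j}\Sigma_j$, and \eqref{eq: sigma} finishes the proof.
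\end{proof}

We now collect the stages. A \emph{system} consists of the following data on a finite probability space:
\begin{itemize}
\item $\sigma$-fields $\F_0\supset\dots\supset\F_J$ and an $\F_0$-measurable $p\in\Lip$, with $p_k=\Exp[p\mid\F_k]$;
\item positive times with $t_{k+1}\ge2t_k$;
\item for each $k\ge1$, an $\F_k$-measurable packing $(\phi_{k,i})_i$ for the pseudometric
\begin{align*}
\rho_k(y,z)=\Exp\big[|\nabla_{yz}(p_{k-1}-p_k)|\mid\F_k\big].
\end{align*}
\end{itemize}
The functions $\psi_k=\sum_i\phi_{k,i}$ are required to satisfy $\sum_kt_k^{-2}\Exp[\psi_k(z)^2]\le1$ for every $z$. Note that $\psi_k=\max_i\phi_{k,i}$ is $1$-Lipschitz for $\rho_k$. The \emph{value} of the system is
\begin{align*}
\sum_kt_k^{-1/2}\,\Exp\sum_i\|\phi_{k,i}\|_m .
\end{align*}
Let $\ZPK$ be the supremum of the value over all systems, of any length. It is finite, because $\Exp\sum_i\|\phi_{k,i}\|_m\le N\min\{t_k,2\,\mathrm{diam}\,\Ss\}$.

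\begin{lemma}
\label{lem: CF-PK}
$\ZCF\le C\ZPK$.
\end{lemma}
\begin{proof}
Take $p$ and $f_k$ from Lemma \ref{lem: dual}. Apply Lemma \ref{lem: chaining} to $(f_k,\zeta_k)$ conditionally on $\F_k$, with $\kappa=C\sqrt{t_k}$ by \eqref{eq: moment}. The pseudometric of $f_k$ is at most $\rho_k$, so
\begin{align*}
\ZCF\le C\sum_{j\ge0}2^{9j}\theta^{j/2}\sum_k(\theta^jt_k)^{-1/2}\,\Exp\,\pk(\rho_k,\theta^j\bar s_k),
\end{align*}
where $\sum_kt_k^{-2}\Exp[\bar s_k(z)^2]\le9$ for all $z$. For fixed $j$, the optimal packings divided by $3$ form a system with times $\theta^jt_k$. The inner sum is thus at most $3\ZPK$, and $2^{9j}\theta^{j/2}=2^{-j}$.
\end{proof}

\subsection{From packings to stationary potentials}
The last step replaces each increment of $p$ by a signed sum of the functions in its packing. The number of stages is unbounded, so a replacement must lose nothing at the other stages. The following elementary comparison makes this possible.

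\begin{lemma}
\label{lem: convex}
Let $\eta$ and $\eta'$ be bounded centered random variables with $|\eta'|\le\frac12\Exp|\eta|$. Then $\Exp\varphi(\eta')\le\Exp\varphi(\eta)$ for every convex $\varphi$. Moreover, $\eta'$ lies between the essential infimum and supremum of $\eta$.
\end{lemma}
\begin{proof}
Assume $\eta\not\equiv0$. Since $\Exp\eta_+=\Exp\eta_-=\frac12\Exp|\eta|$, the variable $\eta'$ lies between $\Exp[\eta\mid\eta\le0]$ and $\Exp[\eta\mid\eta>0]$. Bound $\varphi$ by its chord between these two points. The value of the chord at $0$ is at most $\Exp\varphi(\eta)$, by Jensen's inequality.
\end{proof}

\begin{lemma}
\label{lem: replace}
For any system, let $D_k=4\sum_{j<k}\Exp[\psi_j+2m(\psi_j)\mid\F_k]$. Then
\begin{align*}
\sum_kt_k^{-1/2}\,\Exp\sum_i\|(\phi_{k,i}-D_k)_+\|_m\le C\ZST .
\end{align*}
\end{lemma}
\begin{proof}
Let $\Exp_g$ denote expectation over $g_1,\dots,g_J$. By induction on $k$, we construct for each atom $A$ of $\F_k$ bounded measurable functions $Q_j(z;g_{j+1},\dots,g_k)$, $0\le j\le k$, with the following properties, where $c_0=\frac1{24}\sqrt{2/\pi}$:
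\begin{enumerate}
\item[(i)] $Q_0\in\Lip$, and $Q_k$ is the value of $p_k$ on $A$;
\item[(ii)] $\Exp_g|Q_{j-1}(z)-Q_j(z)|^q\le\Exp[\psi_j(z)^q\mid A]$ for $q=1,2$, all $z$, and $1\le j\le k$;
\item[(iii)] $\Exp_g\langle Q_0,g_j\rangle\ge c_0\,\Exp\big[\sum_i\|(\phi_{j,i}-D_j)_+\|_m\mid A\big]$ for $1\le j\le k$.
\end{enumerate}
For $k=0$, take $Q_0=p$. Now fix an atom $A$ of $\F_k$, and abbreviate $\phi_i=\phi_{k,i}$.

\emph{Step 1: an enlarged metric space.} A \emph{node} is a tuple $u=(j,z,g_{j+1},\dots,g_{k-1})$ with $0\le j\le k-1$. Each atom of $\F_{k-1}$ inside $A$ assigns to $u$ the number $Q(u)=Q_j(z;g_{j+1},\dots,g_{k-1})$ constructed for it. We view $Q(u)$ as a random variable on $A$, and define
\begin{align*}
\bar Q(u)=\Exp[Q(u)\mid A],\qquad \rho(u,u')=\Exp\big[\,|(Q-\bar Q)(u)-(Q-\bar Q)(u')|\mid A\big].
\end{align*}
Identify the site $z$ with the node $(k-1,z)$. By (i), $\rho$ agrees with $\rho_k$ on sites. Extend the packing to all nodes by the formula of \citet{mcshane}:
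\begin{align*}
\tilde\phi_i(u)=\max_{z\in\Ss}\,(\phi_i(z)-2\rho(z,u))_+ .
\end{align*}
Each $\tilde\phi_i$ is $2$-Lipschitz for $\rho$ and equals $\phi_i$ on sites. The supports remain disjoint. Indeed, if $\phi_i(z)>2\rho(z,u)$ and $\phi_{i'}(z')>2\rho(z',u)$ with $i\ne i'$, then $\phi_i(z')=\phi_{i'}(z)=0$. This would give $\rho(z,z')<\frac12(\phi_i(z)+\phi_{i'}(z'))\le\rho(z,z')$.

\emph{Step 2: the replacement.} Put $\bar\phi_i(z)=\Exp_g\tilde\phi_i(0,z,g_1,\dots,g_{k-1})$, and define the new functions by
\begin{align*}
Q^{\mathrm{new}}(u;g_k)=\bar Q(u)+\frac18\sum_i\mathrm{sign}\langle\bar\phi_i,g_k\rangle\,\tilde\phi_i(u),\qquad Q_k^{\mathrm{new}}=p_k .
\end{align*}
The added term has mean zero over $g_k$, and its increment between two nodes is at most $\frac12\rho(u,u')$. By Lemma \ref{lem: convex}, every increment $Q^{\mathrm{new}}(u)-Q^{\mathrm{new}}(u')$ is below $Q(u)-Q(u')$ in convex order and stays within its range.

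Applied to two nodes with $j=0$ and the same $g$, this gives (i). Applied to nodes $(j-1,z,g_j,\dots)$ and $(j,z,g_{j+1},\dots)$, it gives (ii) for $j<k$. For $j=k$, property (ii) holds because $|Q^{\mathrm{new}}_{k-1}-p_k|\le\psi_k/8$. Property (iii) for $j<k$ is preserved, because it is linear in $Q_0$ and the mean of $Q^{\mathrm{new}}$ over $g_k$ is $\bar Q$.

\emph{Step 3: the new gain.} By the Lipschitz property and (ii) with $q=1$,
\begin{align*}
|\bar\phi_i(z)-\phi_i(z)|\le4\,\Exp\big[\Exp_g|Q_0(z)-Q_{k-1}(z)|\mid A\big]\le4\sum_{j<k}\Exp[\psi_j(z)\mid A]=:D'(z).
\end{align*}
Let $\lambda_i$ be the $m$-average of $\bar\phi_i$ over the zero set of $\phi_i$. That set has mass at least $\frac12$. Hence $\lambda_i\le2m(D')$ and $\|\bar\phi_i-\lambda_i\|_m\le3\|\bar\phi_i-m(\bar\phi_i)\|_m$. Since $\bar\phi_i-\lambda_i\ge\phi_i-D_k$, we obtain
\begin{align*}
\Exp_g\langle Q_0^{\mathrm{new}},g_k\rangle=\frac18\sum_i\Exp_g|\langle\bar\phi_i,g_k\rangle|=\frac18\sqrt{\frac2\pi}\sum_i\|\bar\phi_i-m(\bar\phi_i)\|_m\ge c_0\sum_i\|(\phi_i-D_k)_+\|_m .
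\end{align*}
This is (iii) for $j=k$, and the induction is finished.

Finally, average the functions for $k=J$ over the atoms of $\F_J$. By (i), (ii) with $q=2$, and Jensen's inequality, the averages satisfy the hypotheses of Lemma \ref{lem: static}. Property (iii) then gives the claim.
\end{proof}

The correction $D_k$ is not small at every site. However, where it is large, the same functions fit into a faster stage, at which they are worth much more. The total loss is therefore only a fraction of $\ZPK$.

\begin{lemma}
\label{lem: PK-ST}
$\ZPK\le C\ZST$.
\end{lemma}
\begin{proof}
Fix a system. For $1\le\ell<k$, define
\begin{align*}
\eta_{k,\ell}=\tfrac13\Exp[\psi_{k-\ell}+2m(\psi_{k-\ell})\mid\F_k],\qquad \rho_{k,\ell}(y,z)=\Exp\big[|\nabla_{yz}(p_{k-\ell-1}-p_k)|\mid\F_k\big].
\end{align*}
Jensen's inequality gives $\rho_k\le\rho_{k,\ell}$ and $\Exp[\rho_{k-\ell}\mid\F_k]\le2\rho_{k,\ell}$. So the functions $\min\{\phi_{k,i},\eta_{k,\ell}\}$ form a packing for $\rho_{k,\ell}$. Their sum is at most $\eta_{k,\ell}$, and $\sum_kt_{k-\ell}^{-2}\Exp[\eta_{k,\ell}(z)^2]\le1$.

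Restrict $k$ to one residue class modulo $\ell+1$. These packings, with the corresponding subsequence of $\sigma$-fields and the times $t_{k-\ell}\le2^{-\ell}t_k$, form a system. Summing over the classes gives
\begin{align}
\label{eq: loss}
\sum_{k>\ell}t_k^{-1/2}\,\Exp\sum_i\|\min\{\phi_{k,i},\eta_{k,\ell}\}\|_m\le(\ell+1)2^{-\ell/2}\ZPK .
\end{align}

Choose a universal $\ell_0$ with $12\sum_{\ell\ge\ell_0}(\ell+1)2^{-\ell/2}\le\frac12$. For each residue class modulo $\ell_0$, apply Lemma \ref{lem: replace} to the original system with the packings outside that class removed. The correction at stage $k$ is then $D_k\le12\sum_{\ell_0\le\ell<k}\eta_{k,\ell}$, so that
\begin{align*}
\phi_{k,i}\le(\phi_{k,i}-D_k)_++12\sum_{\ell_0\le\ell<k}\min\{\phi_{k,i},\eta_{k,\ell}\}.
\end{align*}
By \eqref{eq: loss}, the value of the system is at most $C\ell_0\ZST+\frac12\ZPK$. Take the supremum over systems, and recall that $\ZPK$ is finite.
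\end{proof}

The upper and lower bounds now combine into the main result.

\begin{theorem}
\label{thm: main}
There are universal constants $c,C>0$ with the following property. For every compact metric space, all distributions $\mu$ and $\nu$, and every $n\ge1$, the policy of Theorem \ref{thm: upper} satisfies
\begin{align*}
c\,\Xi\le\Exp[\ZOFF]\le\Exp[\ZON]\le C\,\Xi,\qquad\text{where}\quad\Xi=\Exp[\ZIP]+n(\bar r+\ZCF).
\end{align*}
In particular, $\Exp[\ZON]\le (C/c)\,\Exp[\ZOFF]$.
\end{theorem}
\begin{proof}
Lemmas \ref{lem: CF-PK}, \ref{lem: PK-ST}, \ref{lem: truncation} and \ref{lem: brownian} give $n\ZCF\le C\Exp[\ZOFF]$. Lemma \ref{lem: sites} bounds $n\bar r$, and $\ZIP\le\ZOFF$. The upper bound is Theorem \ref{thm: upper}.
\end{proof}

\subsection{Extensions}
A planner may prefer separate guarantees for distance and for waiting time.

\begin{corollary}
If some clairvoyant rule has expected distance $D>0$ and expected waiting time $\tau$ per pair, then some online policy has expected distance at most $CD$ and expected waiting time at most $C\tau$ per pair.
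\end{corollary}
\begin{proof}
Apply Theorem \ref{thm: main} to the metric $\tau d/D$.
\end{proof}

The second extension removes the assumption of alternating arrivals. It covers the bipartite Poisson setting raised by \citet{mari}, with $n$ points taken from each side.

\begin{corollary}
Suppose that the supply and demand points are the first $n$ arrivals of two independent Poisson processes with arbitrary positive rates, with locations drawn independently from $\mu$ and $\nu$. Then some online policy has expected cost at most $C$ times the expected clairvoyant cost.
\end{corollary}
\begin{proof}
By symmetry, and by rescaling time and distance together, assume that demand has rate $1$ and supply has rate at least $1$. Let $\sigma_i$ and $\tau_i$ be the supply and demand times, and let $Z$ be the clairvoyant cost. Matching in order of arrival minimizes waiting, so $Z\ge\sum_i|\sigma_i-\tau_i|$. Each $\tau_i$ has density at most $1$, and hence $\Exp[Z]\ge n/4$.

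Let $M_i=\max_j(|i-j|-2|\tau_i-\tau_j|)$. This is the maximum of two random walks with negative drift and steps at most $1$, so $\Exp[M_i]\le C$. For every permutation $\pi$,
\begin{align*}
|\pi(i)-i|\le2|\tau_{\pi(i)}-\sigma_i|+2|\sigma_i-\tau_i|+M_i .
\end{align*}
The alternating instance with the same locations therefore has $\Exp[\ZOFF]\le C\Exp[Z]$.

Run period $i$ of its policy at time $\max\{\sigma_i,\tau_i\}$. The decisions are independent of the times, and consecutive periods are at most $2$ apart in expectation. The expected cost is at most $2\Exp[\ZON]+\Exp\sum_i|\sigma_i-\tau_i|\le C\Exp[Z]$.
\end{proof}

\section{Conclusion}
\label{sec: conclusion}
For random bipartite matching with linear waiting costs, knowledge of future arrivals is worth at most a universal constant factor. Network topology and spatial imbalance determine how large the optimal cost is, but they cannot create an unbounded gap between real-time dispatching and matching in hindsight. Offline matching computations are therefore a valid planning estimate for dynamic systems, up to a constant, on every network.

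Several limitations remain. The constant given by the proof is very large, and we have not tried to reduce it. Program \eqref{eq: CF} is finite and convex but has exponentially many variables, so the theorem does not provide a polynomial-time policy. The policy also needs to know the two distributions. Finally, both sides are allowed to wait. We do not know whether a similar guarantee holds on general networks when demand must be served at once from a fixed pool of idle vehicles, as in \citet{kanoria21}.

\section*{Notation table}
\noindent
$\ZON,\ZOFF,\ZIP$: online cost, clairvoyant cost, and static matching distance\\
$r(x),\bar r$: space-time nearest-neighbor radius and its mean\\
$\Ss,N,m$: sites, their number, and their arrival probabilities\\
$\Hs,\Lip,\|\cdot\|_W$: balanced vectors, $1$-Lipschitz functions, and transport norm\\
$X_t,Y_t,\hat Y_t$: cumulative imbalance, fractional shipments, and integer transfers\\
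$t_k,\zeta_k,v_k$: time scale, input, and flow rate of stage $k$\\
$\ZCF$: value of the multistage flow program \eqref{eq: CF}\\
$\Lambda(B)$: clairvoyant tracking rate of the Brownian imbalance\\
$\ZST$: supremum of the gain of stationary potentials with speed at most $1$\\
$\phi_{k,i},\psi_k,\rho_k$: packing functions of stage $k$, their sum, and their pseudometric\\
$\ZPK$: supremum of the value of a system

\end{document}
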